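# The best achievable excitation constant of a data-driven nonlinear predictive control scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability guarantee of a robust data-driven predictive controller for feedback linearizable systems requires a small excitation constant $c_{\rm pe}$. This constant is built from a depth-$L$ Hankel matrix of $N$ samples of basis functions. We determine how small it can be made, up to factors independent of $L$ and $N$. We assume noise-free data, outputs confined to a box, and continuous basis functions that are exact after the correction included in the definition of $c_{\rm pe}$.

The answer depends on the length $\kappa$ of the longest chain of conservation laws whose supply terms are spanned by the basis functions. If $\kappa=\infty$, persistency of excitation is impossible from an explicit order on. Otherwise, once $N$ exceeds a fixed multiple of $L$, the optimum has order $1/N$ for $\kappa=0$ and $L^{2\kappa-1}/N$ for $\kappa\ge1$. For analytic plants whose linearization is stable or prestabilized, small white noise gives the order $L^{2\kappa}/N$ as $N\to\infty$. If such a plant has $1\le\kappa<\infty$ and its conservation laws have a known common period, then periodic bursts designed without a model attain the optimal order for large $L$.

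## I. Introduction

In [1], [2], Alsalti et al. studied a predictive controller for feedback linearizable systems whose predictor is a Hankel matrix of basis functions. Their stability result [1, Theorem 2] assumes that these functions are persistently exciting and that the product of $c_{\rm pe}$ and the uncertainty level is small. For linear systems, $c_{\rm pe}$ can be reduced by using larger inputs [3], and [1] points out that this need not carry over to basis functions. We ask how small $c_{\rm pe}$ can be made by *any* experiment in a given operating region.

Theorem 4 gives the answer for noise-free data, exact continuous basis functions and box constraints on the outputs. As the depth $L$ grows, the best value of $Nc_{\rm pe}$ stays bounded, grows like an odd power of $L$, or becomes infinite. The exponent is set by conservation laws, and a number of samples linear in $L$ suffices to attain it. When the exponent is positive, serving all depths with one experiment costs a logarithmic factor. For the stable analytic plants of Theorem 3, white noise then costs a factor $L$.

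The closest earlier work is [4], which designs inputs that give full rank for particular basis functions and system classes. Quantitative excitation bounds for linear systems, in terms of the excitation level of the input, appear in [5], [6]. Random inputs are shown to identify analytic, linearly parameterized systems in [7], and the duration of informative experiments on linear plants is studied in [8]. To our knowledge, the optimal dependence on the depth has not been determined before.

We borrow several ideas. Embedding a nonlinear system in a linear one is used in [9]. The order $L^{-2\kappa}$ of the smallest eigenvalue of a Toeplitz matrix whose symbol has a zero of order $2\kappa$ is classical [10]. Our construction uses sums of continua [11] and Golay pairs [12], and our white noise analysis follows the martingale and coboundary arguments of [13], [14].

## II. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb T$ for the unit circle. Integrals over $\mathbb T$ use normalized arc length, and $\|f\|_{\mathbb T}^2=\int_{\mathbb T}\|f(z)\|^2$. Time intervals consist of integers.

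The transform of a sequence $x$ is $\hat x(z)=\sum_kx_kz^{-k}$. A Laurent polynomial $c(z)=\sum_kc_kz^k$ acts on sequences by $(cx)_t=\sum_kc_kx_{t+k}$, so that $cx$ has transform $c\hat x$. The space $\mathscr C_L$ consists of the polynomials of degree less than $L$ with coefficients in $\mathbb C^{1\times r}$.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, constants depend only on the plant, the basis functions and the output bound.

The Hankel matrix $H_L(x)$ of $x_0,\dots,x_{N-1}$ has the stacked windows $x_{[t,t+L-1]}$, $0\le t\le N-L$, as its columns.

**Definition 1** ([15]). A sequence $x$ is *persistently exciting* (PE) of order $L$ if $H_L(x)$ has full row rank.

## III. Preliminaries

As in [1], consider a plant with $m$ inputs and $m$ outputs, whose relative degrees $d_i\ge1$ sum to the state dimension $n$. Let $d=\max_id_i$. The normal form of the plant is

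$$\Xi_{k+1}=\mathcal A\Xi_k+\mathcal Bv_k,\qquad v_k=\Phi(u_k,\Xi_k),\qquad u_k=\gamma(\Xi_k,v_k).\tag{1}$$

Here $\Phi(0,0)=0$, the map $\gamma(\Xi,\cdot)$ is the inverse of $\Phi(\cdot,\Xi)$, and $(\mathcal A,\mathcal B)$ is in block-Brunovsky form. Thus $v_{i,k}=y_{i,k+d_i}$, and the entries of $\Xi_k$ are the numbers $v_{i,k-s}$ with $1\le s\le d_i$.

Fix an output bound $\bar y>0$ and let $\mathbb K=[-\bar y,\bar y]^{n+m}$. A *trajectory* is a solution of (1) on $\mathbb Z$ with $(\Xi_k,v_k)\in\mathbb K$. Trajectories correspond to arbitrary sequences with $\|v_k\|_\infty\le\bar y$. An *experiment* of length $N$ is the restriction of a trajectory to $[0,N-1]$. It may start anywhere in the box and may be generated by any feedback.

Let $\Psi(u,\Xi)\in\mathbb R^r$ be the vector of basis functions.

**Assumption 1.** The data are noise-free and $\gamma$ is continuous on $\mathbb K$. On the set $\{(\gamma(\Xi,v),\Xi):(\Xi,v)\in\mathbb K\}$, the function $\Psi$ is continuous and $\Phi=\mathcal G\Psi$ for a matrix $\mathcal G$.

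Since $v$ ranges over a box, $\mathcal G$ has full row rank.

**Remark 1.** In [1], one has $\Phi=\mathcal G\Psi+\epsilon$ with $\mathcal G$ of full row rank. For noise-free data, $c_{\rm pe}$ is defined there from the corrected functions $\Psi+\mathcal G^\dagger\epsilon$, which represent $\Phi$ exactly. Our results therefore cover that constant, with $\Psi$ standing for the corrected functions throughout.

We put

$$\psi_k=\Psi(u_k,\Xi_k),\qquad F(\Xi,v)=\Psi(\gamma(\Xi,v),\Xi)-\Psi(0,0).$$

A function on $\mathbb K$ and its sequence of values along a trajectory share the same letter. For example, $F_k=\psi_k-\Psi(0,0)$.

A *pulse* is a trajectory whose $v$ vanishes outside $[-d,0]$. For a pulse, $(\Xi_k,v_k)$ vanishes outside $[-d,d]$. Hence pulses placed at least $2d+1$ steps apart do not interact.

## IV. Excitation constant and conservation chains

The constant of [1, Section V] is

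$$c_{\rm pe}=\frac1{\lambda_{\min}(\mathcal H\mathcal H^\top)},\qquad \mathcal H=\begin{bmatrix}H_L(\psi)\\H_1(\Xi_{[0,N-L]})\end{bmatrix},$$

where we set $c_{\rm pe}=\infty$ if $\mathcal H$ lacks full row rank. Our $L$ is the depth, so the prediction horizon of [1] is $L-d$. Let $c^*_{\rm pe}(L,N)$ be the infimum of $c_{\rm pe}$ over all experiments of length $N$.

We mostly work with

$$s_L=\lambda_{\min}\big(H_L(\psi)H_L(\psi)^\top\big)=\min_{c\in\mathscr C_L,\ \|c\|_{\mathbb T}=1}\ \sum_{t=0}^{N-L}|(c\psi)_t|^2.\tag{2}$$

This quantity is nonincreasing in $L$, superadditive under concatenation of experiments, and satisfies $s_L\le s_1\lesssim N$. For $N\ge L+d$,

$$s_{L+d}\lesssim1/c_{\rm pe}\le s_L.\tag{3}$$

The right inequality follows by deleting rows. For the left one, take a column $t\ge d$ and write $b\Xi_t=\sum_{s=1}^db_s\mathcal G\psi_{t-s}$, where $\sum_s\|b_s\mathcal G\|^2\gtrsim\|b\|^2$. This turns a combination of the rows of $\mathcal H$ into a combination of the rows of $H_{L+d}(\psi)$ of comparable norm.

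**Definition 2.** A *conservation chain* of length $\ell\ge1$ at $\lambda\in\mathbb T$ consists of continuous complex functions $g_1,\dots,g_\ell$ of the state, vanishing at $0$, and rows $a_1,\dots,a_\ell\in\mathbb C^{1\times r}$ with $a_1\ne0$, such that

$$g_j(\mathcal A\Xi+\mathcal Bv)-\lambda g_j(\Xi)=g_{j-1}(\Xi)+a_jF(\Xi,v)\quad\text{on }\mathbb K,\qquad g_0=0.\tag{4}$$

The supremum of the lengths of all chains is $\kappa$, with $\kappa=0$ if there is no chain. The set of all $\lambda$ that admit a chain is $\Lambda$.

For $\lambda=1$, the first equation says that $g_1$ is conserved up to the supply $a_1F$. Momentum and position, with force as the supply, form a chain of length two.

| Expression | Meaning |
|---|---|
| $L$, $N$ | Hankel depth and experiment length |
| $s_L$ | Excitation level (2) |
| $\kappa$, $\Lambda$ | Longest chain length and set of chain multipliers |
| $\nu$ | The exponent $\max\{2\kappa-1,0\}$ |
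| $\Delta(z)$ | Distance from $z$ to $\Lambda$, or $1$ if $\Lambda$ is empty |
| $L^*$ | The order $(r-m)d+2$ |

*Table I. Notation.*

The argument has four steps. The rest of this section represents $F$ as the output of a linear filter and identifies chains with its zeros. Section V bounds $s_L$ for every experiment, and Section VI attains this bound. Section VII treats inputs designed without a model. The main result is assembled in Section VIII. Assumption 1 holds throughout.

**Lemma 1.** There are a real $r\times q$ matrix $P(z)=\sum_{s=0}^dP_sz^{-s}$ and a continuous map $\eta:\mathbb K\to\mathbb R^q$ such that:

(a) the values of $\eta$ span $\mathbb R^q$, and $\eta(\Xi,0)=0$;

(b) $F=P\eta$ along every trajectory;

(c) $\mathcal GP(z)$ is constant and has rank $m$;

(d) for each $\zeta\in\mathbb K$ there are two pulses whose $\eta$-sequences differ by $\eta(\zeta)$ at time $0$ and agree elsewhere.

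*Proof.* Given $\zeta=(\Xi,v)$, take a pulse with $(\Xi_0,v_0)=\zeta$, and a second pulse obtained by replacing $v_0$ with $0$. The difference of their $F$-sequences is supported on $[0,d]$ and is a continuous function of $\zeta$ alone. Call its transform $R_\zeta(z)$. Let the columns of $P$ be a basis of the real span of all $R_\zeta$, and define $\eta$ by $R_\zeta=P\eta(\zeta)$. This gives (a).

The two pulses agree before time $0$ and have $v_k=0$ after it, so (a) gives (d). Since $\mathcal GF_k=v_k$, we have $\mathcal GR_\zeta=v$, which gives (c).

For (b), let $F^{(j)}$ be the sequence obtained by setting $v_i=0$ for $i>j$. Then $F_k^{(k)}=F_k$ and $F_k^{(k-d-1)}=0$. Moreover, $F^{(j)}_k-F^{(j-1)}_k=P_{k-j}\eta_j$ for $k-d\le j\le k$. Summing over $j$ proves (b). ∎

**Lemma 2.**

(a) A chain of length $\ell$ at $\lambda$ exists if and only if some row polynomial $a$ with $a(\lambda)\ne0$ makes $aP$ divisible by $(z-\lambda)^\ell$.

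(b) If $P$ has rank $r$ over the rational functions, then $\kappa\le(r-m)d$, the set $\Lambda$ is finite, and

$$\|bP(z)\|\gtrsim\Delta(z)^\kappa\|b\|\qquad(z\in\mathbb T,\ b\in\mathbb C^{1\times r}).\tag{5}$$

(c) Otherwise $\kappa=\infty$, and no experiment makes $\psi$ PE of order $L^*$.

*Proof.* (a) Given a chain, set $a(z)=\sum_{j=1}^\ell a_j(z-\lambda)^{j-1}$. By (4), every trajectory satisfies

$$aF=(z-\lambda)^\ell g_\ell.\tag{6}$$

Take transforms for the two pulses of Lemma 1(d) and subtract. This shows that $aP\eta(\zeta)$ is divisible by $(z-\lambda)^\ell$ for every $\zeta$. By Lemma 1(a), so is $aP$.

Conversely, expand a given $a$ as $\sum_ja_j(z-\lambda)^{j-1}$ and put

$$G_j=(z-\lambda)^{-j}\sum_{i\le j}a_i(z-\lambda)^{i-1}P,\qquad 0\le j\le\ell.$$

These are Laurent polynomials containing only negative powers of $z$, and $(z-\lambda)G_j=G_{j-1}+a_jP$. Hence $x=(G_j\eta)_{j=1}^\ell$ satisfies $x_{k+1}=A_\lambda x_k+BF_k$, where $A_\lambda$ is an invertible Jordan block and $B$ has rows $a_j$.

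The vector $x_k$ depends only on the inputs before time $k$. We may therefore compute it with $v_i=0$ for $i\ge k$. Then $\eta_i=0$ for $i\ge k$, so $x_i=0$ for large $i$. Solving backwards gives

$$x_k=-\sum_{s=0}^{d-1}A_\lambda^{-s-1}BF(\mathcal A^s\Xi_k,0).$$

This is a continuous function of $\Xi_k$ that vanishes at $0$. Every point of $\mathbb K$ lies on a trajectory, so its components satisfy (4).

(b) The Smith form over $\mathbb R[z,z^{-1}]$ gives

$$P=U\operatorname{diag}(\delta_1,\dots,\delta_r)V,\qquad \delta_1\mid\dots\mid\delta_r\ne0.\tag{7}$$

Here $U$ is $r\times r$, $V$ is $r\times q$, and both have rank $r$ at every $z\ne0$. By (a), the longest chain at $\lambda$ has length equal to the multiplicity of $\lambda$ as a zero of $\delta_r$. Thus $\Lambda$ is finite, and $\|bP(z)\|\gtrsim|\delta_r(z)|\,\|b\|$ gives (5).

After a constant invertible row operation, the first $m$ rows of $P$ are the constant rows of $\mathcal GP$. Every minor then has degree at most $(r-m)d$ in $z^{-1}$. Since $\delta_r$ divides a nonzero $r\times r$ minor, $\kappa\le(r-m)d$.

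(c) Apply the same row operation. Cramer's rule gives a nonzero left null vector whose entries are zero or signed minors. Hence $cP=0$ for a nonzero row polynomial $c$ of degree at most $(r-m)d$. Removing common factors $z-1$ from $c$ and using (a) gives $\kappa=\infty$. Also $cF=0$, so $(z-1)c\in\mathscr C_{L^*}$ annihilates $\psi$ along every trajectory. ∎

**Remark 2.** Let $m=1$ and consider the plant $(z-1)^d\varphi(y)=u$, where $\varphi$ is a nonlinear analytic diffeomorphism of $\mathbb R$ with $\varphi(0)=0$. For $d=1$ this is a tank with varying cross-section. For $d=2$ it is a mass with a nonlinear position sensor. With $\Psi=(\Phi,u)$ we get $\eta=(v,\varphi(v))$ and $P=\operatorname{diag}(1,(1-z^{-1})^d)$. Hence $\kappa=d$ and $\Lambda=\{1\}$.

## V. Arbitrary experiments: Proof of the lower bound

A conserved quantity is bounded on the operating region, so smooth averages of its supply must be small. The next theorem applies this at all dyadic scales at once.

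**Theorem 1.** If $1\le\kappa<\infty$, then every experiment of length $N$ satisfies

$$\sum_{j\ge0:\ 2^j\le N}2^{j(2\kappa-1)}s_{2^j}\lesssim N.$$

*Proof.* Take a chain of length $\kappa$ at some $\lambda$, and let $a$ be as in (6). Extend the experiment to a trajectory with $v_k=0$ outside $[-d,N-1]$. Then $\|\hat g_\kappa\|_{\mathbb T}^2\lesssim N$. For integers $h\ge1$ define

$$S_h(z)=\frac{z^h-\lambda^h}{h(z-\lambda)},\qquad c^{(h)}=(z^{(\kappa+1)h}-1)S_h^{\kappa+1}a.$$

The degree of $S_h^{\kappa+1}a$ is less than $(\kappa+1)h$. Hence $c^{(h)}\in\mathscr C_{2(\kappa+1)h}$ and $\|c^{(h)}\|_{\mathbb T}^2=2\|S_h^{\kappa+1}a\|_{\mathbb T}^2$. On the arc of length $2\pi/h$ centred at $\lambda$ we have $|S_h|\ge2/\pi$. Since $a(\lambda)\ne0$,

$$\|c^{(h)}\|_{\mathbb T}^2\gtrsim1/h.\tag{8}$$

As $c^{(h)}(1)=0$, equation (6) gives

$$c^{(h)}\psi=c^{(h)}F=B_hg_\kappa,\qquad B_h=(z^{(\kappa+1)h}-1)S_h^{\kappa+1}(z-\lambda)^\kappa.$$

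Put $\tau_h=h|z-\lambda|$. On $\mathbb T$ we have $|S_h|\le\min\{1,2/\tau_h\}$, and therefore

$$h^\kappa|B_h|\lesssim\min\{\tau_h,1/\tau_h\}.\tag{9}$$

Fix $j_0$ with $2^{j_0}\ge2(\kappa+1)$. For $j\ge j_0$, use $c^{(h)}$ with $h=2^{j-j_0}$ as a test vector in (2). By Parseval's identity, (8) and (9),

$$2^{j(2\kappa-1)}s_{2^j}\lesssim\int_{\mathbb T}\min\{\tau_h,1/\tau_h\}^2|\hat g_\kappa|^2.$$

The sum of $\min\{\tau_h,1/\tau_h\}^2$ over all powers of two $h$ is bounded uniformly in $z$. So these terms contribute $\lesssim N$ in total. Each of the remaining $j_0$ terms is also $\lesssim N$. ∎

## VI. Optimal experiments

The sequence $\eta$ cannot be chosen freely, because its values lie on a nonlinear set and are coupled in time. The next lemma shows that this restriction costs only a constant factor.

**Lemma 3.** Let $x$ be an $\mathbb R^q$-valued sequence supported on $[0,2L-1]$ with $\|x_k\|\le1$. There is an experiment of length $N\lesssim L$, starting and ending at the origin, such that

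$$\sum_{t=0}^{N-L}|(c\psi)_t|^2\gtrsim\|cP\hat x\|_{\mathbb T}^2\qquad\text{for all }c\in\mathscr C_L.$$

*Proof.* We use the following result [11, Theorem 3]: if a compact connected subset of $\mathbb R^q$ lies in no affine hyperplane, then the Minkowski sum of $q$ copies of it has an interior point.

This applies to $\eta(\mathbb K)$, which contains $0$ and spans $\mathbb R^q$. The difference of two such Minkowski sums contains a ball around $0$. Hence there is a fixed $J$ such that every vector in the unit ball has the form $\sum_{j=1}^J(\eta(\zeta_j)-\eta(\zeta_{J+j}))$.

Apply this to each $x_k$, and split the time indices into residue classes modulo $2d+1$. This writes $x$ as a signed sum of $2J(2d+1)$ sequences. Each such sequence $x'$ takes values in $\eta(\mathbb K)$ and is supported on one residue class.

At each time in the support of $x'$, place the two pulses of Lemma 1(d). This produces two trajectories with $\eta^+-\eta^-=x'$. Consequently

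$$cPx'=c\psi^+-c\psi^-,$$

and this sequence is supported on $[-L-d,2L+d]$. Record each of the $4J(2d+1)$ trajectories on $[-L-d,3L+d]$. Each record starts and ends at the origin, so the records can be concatenated. The Cauchy–Schwarz inequality and Parseval's identity give the claim. ∎

**Theorem 2.** Let $\kappa<\infty$. There is a constant $C$ such that, for all $L\ge1$ and $N\ge CL$, some experiment of length $N$ starts and ends at the origin and satisfies $s_L\gtrsim NL^{-\nu}$.

*Proof.* It suffices to construct a block of length $\lesssim L$ with $s_L\gtrsim L^{1-\nu}$. We then repeat the block and spend any remaining time at the origin.

Consider a list, of fixed size, of complex scalar sequences $f$ supported on $[0,2L-1]$ with $|f_k|\le1$. Apply Lemma 3 to their real and imaginary parts, multiplied by each unit coordinate vector of $\mathbb R^q$. The concatenated block satisfies

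$$\sum_t|(c\psi)_t|^2\gtrsim\int_{\mathbb T}\|c(z)P(z)\|^2\sum_f|\hat f(z)|^2.\tag{10}$$

Suppose first that $\kappa=0$. Let $\ell\in[L,2L]$ be a power of two. A Golay pair [12] consists of two $\pm1$ sequences of length $\ell$ with $|\hat f_1|^2+|\hat f_2|^2=2\ell$ on $\mathbb T$. With this list, (5) and (10) give $s_L\gtrsim L$.

Now suppose that $\kappa\ge1$. For each $\lambda\in\Lambda$, use $f_k=((1-\frac1{2L})\lambda)^k$ for $0\le k<2L$. Summing the geometric series gives

$$|\hat f(z)|\ge\frac{1}{2\,(|z-\lambda|+1/L)}.$$

By (5), the right side of (10) is at least a constant times

$$\int_{\mathbb T}\|c(z)\|^2\frac{\Delta(z)^{2\kappa}}{(\Delta(z)+1/L)^2}.\tag{11}$$

Every $c\in\mathscr C_L$ satisfies $\|c(z)\|^2\le L\|c\|_{\mathbb T}^2$, and the set $\{\Delta<1/(|\Lambda|L)\}$ has measure at most $1/(2L)$. Therefore

$$\int_{\{\Delta\ge1/(|\Lambda|L)\}}\|c(z)\|^2\ge\tfrac12\|c\|_{\mathbb T}^2.\tag{12}$$

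On the domain of integration in (12), the weight in (11) is $\gtrsim\Delta^{2\kappa-2}\gtrsim L^{2-2\kappa}$. Hence $s_L\gtrsim L^{2-2\kappa}=L^{1-\nu}$. ∎

## VII. Experiments designed without a model

The experiment of Theorem 2 uses knowledge of the plant. We now consider inputs that are chosen in advance.

**Assumption 2.** The maps $\Phi$, $\gamma$ and $\Psi$ are real analytic. The plant starts at the origin and receives $u_k=\chi(\Xi_k)+e_k$. Here $\chi$ is analytic, $\chi(0)=0$, and the closed loop has a Schur stable linearization at the origin.

If the plant itself has a stable linearization, one can take $\chi=0$. We require $\|e_k\|_\infty\le\bar e$ for a fixed, sufficiently small $\bar e>0$. Constants in this section may also depend on $\chi$ and $\bar e$.

For small $\bar e$, the closed-loop map is a contraction, with some factor $\rho\in(0,1)$, on an invariant ball of a suitable norm. The same holds for its holomorphic extension. Each input on $\mathbb Z$ thus determines a unique trajectory in this ball, which depends analytically on the input and stays in $\mathbb K$ for real inputs.

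Let $\kappa<\infty$. Using (7), put $M=U\operatorname{diag}(\delta_i)$ and $\theta=V\eta$. Then $F=M\theta$, and $\|bM(z)\|\asymp\|bP(z)\|$ on $\mathbb T$. We need two properties.

**(P1) Fading memory.** If two inputs agree on $[k-j,k+j]$, then their values of $\theta_k$ and $\psi_k$ differ by $O(\rho^j)$. This follows from the contraction, since both are smooth functions of finitely many neighbouring states and inputs.

**(P2) Spanning.** For each $z\in\mathbb T$, the vectors $\hat\theta(z)$ of arbitrarily small pulses span $\mathbb C^r$. Indeed, by Lemma 1(d), the differences of these vectors over all pulses include every $V(z)\eta(\zeta)$, and those span. By analyticity, a linear functional that vanishes for all small pulses vanishes for all pulses.

A small pulse is generated by the admissible input $e_k=\gamma(\Xi_k,v_k)-\chi(\Xi_k)$, which is supported on $[-d,d]$.

The *burst experiment* is defined as follows. Fix a period $p\ge2d+1$ and input patterns $e^1,\dots,e^{2r}\in(-\bar e,\bar e)^{mp}$ of length $p$. Let $e^0=0$ and $\ell=L+d$. For each $j\in[0,2r]$ and each $\mu\in\{1,\ell\}$, apply a run consisting of $3\ell$ zeros, $\mu$ copies of $e^j$, and $3\ell$ zeros. Repeat this cycle of runs until time $N$.

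**Theorem 3.** Let Assumptions 1 and 2 hold, let $\kappa<\infty$, and let $\bar e$ be sufficiently small.

(a) Let the $e_k$ be independent and uniform on $[-\bar e,\bar e]^m$. For each $L$, the quantity $Nc_{\rm pe}$ converges almost surely as $N\to\infty$, and the limit is $\asymp L^{2\kappa}$.

(b) Let $\kappa\ge1$ and $\lambda^p=1$ for all $\lambda\in\Lambda$. For almost every choice of patterns there are constants $L_0$ and $C$ such that the burst experiment gives $c_{\rm pe}\le CL^{2\kappa-1}/N$ whenever $L\ge L_0$ and $N\ge CL$.

*Proof.* (a) By (P1) and the ergodic theorem, $\mathcal H\mathcal H^\top/N$ converges almost surely. Likewise, $s_L/N$ converges to the minimum, over unit $c\in\mathscr C_L$, of the stationary moment

$$\mathbb E|(c\psi)_0|^2=|c(1)\mathbb E\psi_0|^2+\int_{\mathbb T}(cM)\Sigma(cM)^*.\tag{13}$$

Here $\Sigma$ is the spectral density of $\theta$. We first show that it is positive definite everywhere.

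Let $\mathbb E_j$ integrate out the inputs after time $j$, and set

$$D_{j,k}=\mathbb E_j\theta_k-\mathbb E_{j-1}\theta_k,\qquad \xi_j=\sum_kz^{-k}D_{j,k}.$$

By (P1), $\|D_{j,k}\|\lesssim\rho^{|k-j|}$ and $\sum_jD_{j,k}=\theta_k-\mathbb E\theta_k$. Each $\xi_j$ is a continuous function of the input in the product topology. Orthogonality of martingale differences gives $\Sigma(z)=\mathbb E\xi_0\xi_0^*$, which is continuous in $z$.

Suppose that $b\Sigma(z)b^*=0$. Then $b\xi_j=0$ almost surely for every $j$. By continuity and full support, this holds for every admissible input. For a finitely supported input $e$, property (P1) gives

$$\|D_{j,k}(e)-D_{j,k}(0)\|\le C_e\min\{\rho^{|k-j|},\rho^{|k|}\},$$

which is summable over $(j,k)$. We may thus exchange the sums to obtain

$$b\hat\theta(z)=\sum_jb\big(\xi_j(e)-\xi_j(0)\big)=0.$$

By (P2), $b=0$.

The integral in (13) is therefore $\asymp\|cP\|_{\mathbb T}^2$. If $\kappa=0$, then (5) and $s_L\lesssim N$ show that the minimum is $\asymp1$.

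If $\kappa\ge1$, then (5) and (12) show that the minimum is $\gtrsim L^{-2\kappa}$. For the reverse bound we may assume $L\ge2\kappa+2$. Take $c^{(h)}$ with $h=\lfloor L/(2\kappa+2)\rfloor$. It vanishes at $1$, and (9) gives

$$\|c^{(h)}P\|_{\mathbb T}^2\lesssim\|B_h\|_{\mathbb T}^2\lesssim h^{-2\kappa-1}.$$

By (8), the minimum is $\lesssim L^{-2\kappa}$. Now (3) proves (a).

(b) Let column $j$ of the $r\times2r$ matrix $\Theta_\mu(z)$ be $\hat\theta(z)$ for the *isolated burst*. This is the input with $\mu$ copies of $e^j$ on $[0,p\mu-1]$ and zeros elsewhere. Let column $j$ of $\Theta_{\rm per}(z)$ be $\sum_{k=0}^{p-1}\theta_kz^{-k}$ for the periodic input with pattern $e^j$. By (P1), uniformly in $\ell$ and $z\in\mathbb T$,

$$\Theta_\ell=Q\,\Theta_{\rm per}+O(1),\qquad Q(z)=\frac{1-z^{-p\ell}}{1-z^{-p}}.\tag{14}$$

*Generic patterns give full rank.* The input of a small pulse, delayed by $d$ steps, is a pattern. Its column in $\Theta_1(z)$ is $z^{-d}\hat\theta(z)$. Its periodic copies do not interact, so its column in $\Theta_{\rm per}(z)$ is the same when $z^p=1$.

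By (P2), at a fixed $z\in\mathbb T$, every $r\times r$ minor of $\Theta_1(z)$ is a nonzero analytic function of the patterns. The same holds for $\Theta_{\rm per}(z)$ when $z^p=1$. Hence, for almost all patterns, $\Theta_{\rm per}$ has rank $r$ at all $p$-th roots of unity.

For almost every choice of the first $r$ patterns, their minor in $\Theta_1$ is nonzero at $z=1$. It is holomorphic near $\mathbb T$, so it has finitely many zeros on $\mathbb T$. Almost every choice of the last $r$ patterns gives a nonzero minor at these zeros. By Fubini's theorem, for almost all patterns, $\Theta_1$ has rank $r$ on all of $\mathbb T$. Fix such patterns and let the constants depend on them.

*Isolated bursts.* We have $\|b\Theta_1\|\gtrsim\|b\|$ on $\mathbb T$. Near the $p$-th roots of unity we use (14), and elsewhere $Q$ is bounded. This gives

$$\|b\Theta_1(z)\|+\|b\Theta_\ell(z)\|\gtrsim|Q(z)|\,\|b\|\qquad(z\in\mathbb T).$$

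Take $b=c(z)M(z)$ with $c\in\mathscr C_\ell$ and $\|c\|_{\mathbb T}=1$. Since $|1-z^p|\le p\Delta(z)$, inequality (5) gives $\|b\|\gtrsim|1-z^p|^\kappa\|c(z)\|$.

On the set $\mathbb S=\{z\in\mathbb T:|1-z^{p\ell}|\ge1\}$ we have $|1-z^p|\ge1/\ell$, and thus $|Q|\,|1-z^p|^\kappa\ge\ell^{1-\kappa}$. The indicator of $\mathbb S$ has mean $2/3$, and its Fourier coefficients vanish except at multiples of $p\ell$. Since $\|c(z)\|^2$ is a trigonometric polynomial of degree less than $\ell$, it follows that $\int_{\mathbb S}\|c(z)\|^2=2/3$. Therefore

$$\|cM\Theta_1\|_{\mathbb T}+\|cM\Theta_\ell\|_{\mathbb T}\gtrsim\ell^{1-\kappa}.\tag{15}$$

*The recorded data.* In run $(j,\mu)$, measure time from the start of the burst and consider $(c\psi)_t$ for $t\in[-2\ell,p\mu+\ell]$. Subtract the corresponding values from run $(0,\mu)$ and extend the result by zero. By (P1), this sequence differs from $cF=cM\theta$ of the isolated burst by $O(\ell\rho^\ell)$ in Euclidean norm.

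For large $\ell$, this error is negligible compared with (15). One cycle thus gives $s_\ell\gtrsim\ell^{2-2\kappa}$. A cycle has length $\lesssim\ell$, so superadditivity and (3) prove (b). ∎

**Remark 3.** If $\Lambda=\{1\}$, as in Remark 2, every period $p\ge2d+1$ is allowed. For the prestabilized mass in that remark, white noise gives the order $L^4/N$ and bursts give $L^3/N$.

## VIII. The best excitation constant

We can now answer the question posed in the introduction.

**Theorem 4.** Let Assumption 1 hold.

(i) If $\kappa=\infty$, then no experiment makes $\psi$ PE of order $L^*=(r-m)d+2$. In particular, $c^*_{\rm pe}(L,N)=\infty$ for $N\ge L\ge L^*$.

(ii) If $\kappa<\infty$, then $\kappa\le(r-m)d$, and there is a constant $C$ such that, for all $L\ge1$ and $N\ge CL$,

$$c^*_{\rm pe}(L,N)\asymp\begin{cases}1/N,&\kappa=0,\\ L^{2\kappa-1}/N,&\kappa\ge1.\end{cases}$$

(iii) If $1\le\kappa<\infty$, there is a constant $C$ such that, for all $\bar L\ge2$ and $N\ge C\bar L\log\bar L$,

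$$\inf_{\text{experiments of length }N}\ \max_{1\le L\le\bar L}\ \frac{c_{\rm pe}(L)}{c^*_{\rm pe}(L,N)}\asymp\log\bar L.$$

(iv) For all relative degrees and all $r>m$, each integer $\kappa\in[0,(r-m)d]$ occurs for some plant and polynomial basis functions. Moreover, the PE order $L^*$ in (i) cannot be lowered.

*Proof.* Part (i) follows from Lemma 2.

(ii) The bound on $\kappa$ is in Lemma 2. For $\kappa=0$ we have $s_L\lesssim N$. For $\kappa\ge1$, Theorem 1 and monotonicity in $L$ give $s_L\lesssim NL^{-\nu}$. By (3), every experiment has $c_{\rm pe}\gtrsim L^\nu/N$. Theorem 2 at depth $L+d$, together with (3), gives the matching upper bound.

(iii) Suppose that an experiment has maximal ratio $R$. By (ii) and (3), $2^{j\nu}s_{2^j}\gtrsim N/R$ whenever $2^j\le\bar L$. Summing over $j$ and using Theorem 1 gives $R\gtrsim\log\bar L$.

Conversely, divide the samples equally among the powers of two up to $2(\bar L+d)$, and concatenate the experiments of Theorem 2 for these depths. For $L\le\bar L$, let $2^j$ be the least power of two with $2^j\ge L+d$. Then

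$$s_{L+d}\ge s_{2^j}\gtrsim\frac{N}{L^\nu\log\bar L},$$

and (3) gives the claim.

(iv) Take $\Phi(u,\Xi)=u$, number the outputs so that $d_1=d$, and put $w=r-m$. Let $Y_j$ be the sequence $(y_{1,k})^j$. The values $y_{1,k},\dots,y_{1,k+d}$ are entries of $(\Xi_k,u_k)$, so the expressions below define polynomial basis functions. In both examples the first $m$ basis functions are the entries of $u=v$.

For the first example, choose integers $k_1,\dots,k_w\in[0,d]$ and add

$$(z-1)^{k_1}Y_2,\qquad (z-1)^{k_j}Y_{j+1}-Y_j\quad(2\le j\le w).$$

With $\eta=(v,v_1^2,\dots,v_1^{w+1})$ we get $P=\operatorname{diag}(I_m,z^{-d}W)$. Here $W$ is bidiagonal, with diagonal entries $(z-1)^{k_j}$ and subdiagonal entries $-1$. One $(r-1)\times(r-1)$ minor of $P$ is a signed power of $z$. Hence $\delta_r=(z-1)^{k_1+\dots+k_w}$ up to a unit, and $\kappa=k_1+\dots+k_w$.

For the second example, add instead

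$$Y_j-z^dY_{j+1}\quad(1\le j<w),\qquad Y_w+1.$$

Let a row polynomial $c$ annihilate $\psi$ along all trajectories. Write $b_0$ for its entry at $v_1=z^dY_1$, and $b_1,\dots,b_w$ for its entries at the added functions. Comparing monomials shows that annihilation is equivalent to the vanishing of the other entries together with

$$b_j=-z^{jd}b_0\quad(1\le j\le w),\qquad b_w(1)=0.$$

Nonzero solutions exist, so $\kappa=\infty$ by (ii). Each has degree at least $wd+1$, because $b_0(1)=0$. The windows of $\psi$ of length $wd+1=L^*-1$ therefore span $\mathbb R^{r(L^*-1)}$. Since $v$ is free, finitely many windows can be joined into one experiment. This experiment makes $\psi$ PE of order $L^*-1$. ∎

**Remark 4.** Parts (i) and (ii) give a finite test. One record that is PE of order $L^*$ certifies that every order can be reached, with $Nc_{\rm pe}$ at most polynomial in $L$. The test fails whenever the span of the basis functions contains an entry of $\Xi$, since that entry is a delayed entry of $\mathcal G\psi$.

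**Remark 5.** If $\gamma$ and $\Psi$ are analytic everywhere, then the span of the $R_\zeta$ in Lemma 1 does not depend on $\bar y$, and neither does $\kappa$. Larger signals can then change the constants in (ii), but not the exponent.

**Remark 6.** The implied constants are not determined here, and Theorem 3(b) does not cover multipliers $\lambda$ that are not roots of unity. Theorem 4 describes the best value of a constant in the sufficient condition [1, Theorem 2]. It does not assert that the closed loop is unstable when that constant is large.
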